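# CONVEX FLOW-CONSERVING NODES ARE POLYMATROIDAL OR AS HARD AS LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## Abstract

Lawler and Martel showed that classical network flow theory survives when the arcs at a node are given submodular joint capacities. We prove a converse. Fix any compact convex set $K$ of flow-conserving vectors which contains zero, and admit nodes constrained by $K$ into an otherwise classical network. If $K$ is polymatroidal and the data are integral, known methods give the maximum flow value in almost linear time. If $K$ is not polymatroidal, we show that every system of linear inequalities in bounded variables reduces to one maximal flow problem with a linear number of arcs, at a polynomial loss of accuracy. When such a $K$ is a rational polytope the reduction is exact, and both the max-flow min-cut theorem and the integrality theorem fail. It follows that single-commodity flow in undirected polymatroidal networks is as hard as linear programming. We also prove a polynomial versus NP-complete dichotomy for integral flows with any finite flow-conserving constraint. For rational polytopes in plane networks we find exactly one further exceptional class, the alcoved polytopes.

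Keywords: polymatroid, flow network, linear programming, dichotomy, universality, max-flow min-cut theorem.

## 1. Introduction

In a classical flow network each arc has its own capacity, and a node does nothing but conserve flow. Lawler and Martel [20] and Hassin [15] allowed a node to bound the flow on each set of its entering or leaving arcs by a polymatroid rank function. The max-flow min-cut theorem, the integrality theorem and efficient computation were all preserved. We ask whether any other constraint at a node could have been used instead.

We allow a node to restrict the flows on its arcs to an arbitrary fixed compact convex set $K$, provided only that flow is conserved and that zero flow is permitted. Our main result is that if $K$ is not polymatroidal, then computing maximal flows to high accuracy is as hard as general linear programming, under a reduction of linear size. If $K$ is moreover a rational polytope, networks built from it realize every rational flow-conserving polytope, up to scale.

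Classical maximal flows can now be computed in almost linear time [2,4], and this extends to polymatroidal nodes of bounded degree by the method of [1]. On the other side, Itai [16] showed that two-commodity flow is polynomially equivalent to linear programming, and Ding, Kyng and Zhang [7] made the equivalence nearly linear. An arc shared by two commodities is one particular set $K$. Our theorem shows that there is nothing between these two situations. Unless sparse linear programs can be solved in almost linear time, the polymatroidal constraints are the only ones of our kind for which maximal flows can be.

Section 2 collects some facts about polyhedra, and Sections 3 and 4 set up the model and review the polymatroidal case. Sections 5 and 6 contain the main step, in which four copies of any other node are made to force two flows to be equal. The universality and dichotomy theorems follow in Sections 7 and 8. Sections 9 and 10 give converses of the classical theorems and treat undirected networks. Integral flows are classified in Section 11 and plane networks in Section 12.

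## 2. Some Polyhedral Preliminaries

Let $E=\{1,\dots,d\}$. For $x\in\mathbb R^d$ and $X\subseteq E$ write $x(X)=\sum_{i\in X}x_i$. A vector is *conservative* if $x(E)=0$, and a set is conservative if all its members are. A *root* is a nonzero multiple of a difference $e_i-e_j$ of unit vectors. Any other nonzero conservative vector has at least three nonzero coordinates.

A set is *polymatroidal* if it has the form

$$K=\{x \mid x(E)=0,\ \ x(X)\le f(X)\text{ for all }X\subseteq E\}, \tag{2.1}$$

where $f$ is submodular and $f(\emptyset)=f(E)=0$. Then $f(X)=\max_{x\in K}x(X)$. We use the following theorem of Tomizawa; see [12, Section 17].

**Theorem 2.1.** *A nonempty conservative polytope is polymatroidal if and only if each of its edges is parallel to a root.*

**Lemma 2.2.** *Let $H$ be a conservative linear subspace which is not spanned by roots. Then $H$ contains a vector $u$ with at least three nonzero coordinates, such that every vector of $H$ which vanishes wherever $u$ does is a multiple of $u$.*

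**Proof:** The nonzero vectors of minimal support span $H$, since the support of any nonzero vector can be reduced by subtracting a suitable multiple of one of them. Hence one of them, $u$, is not a root. An independent vector supported within the support of $u$ could be combined with $u$ to give a smaller support. □

## 3. Flow Networks with Special Nodes

A *node type* is a compact convex conservative set $K\subseteq\mathbb R^d$ containing $0$. A *network* is a directed multigraph in which each arc $e$ has bounds $c^-(e)\le c^+(e)$ and each node is of one of two kinds.

- An *ordinary* node $j$ has a *supply* $\sigma_j$. Supplies are zero unless specified, and they sum to zero.
- A *special* node has a type, and its $d$ incident arcs meet it at numbered *ports*.

In a *$K$-network* all special nodes have type $K$. A flow $g$ is *feasible* if

(3.1) $c^-(e)\le g(e)\le c^+(e)$ for each arc $e$,

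(3.2) at each special node, the vector of net inflows through the ports belongs to its type, and

(3.3) the net outflow at each ordinary node $j$ is $\sigma_j$.

It is *$\kappa$-feasible* if (3.1) and (3.2) hold and each equation (3.3) holds to within $\kappa$.

An arc with bounds $\pm c$ is an *undirected edge* of capacity $c$. A *free* arc is an undirected edge whose capacity is a fixed positive integer exceeding all coordinates of the types in absolute value. By subdividing arcs we may assume that each arc at a special node is free and has an ordinary node at its other end.

Certain ordinary nodes may be named *terminals*. The *region* of the network is the set of vectors $y$ such that a feasible flow exists after $y_i$ is added to the supply of the $i$th terminal. We use such a network as part of a larger one by attaching a free arc to each terminal.

In the *maximal flow problem* all supplies are zero, $c^-\le0\le c^+$, and there are two terminals $s,t$. We seek the largest value $v$ for which $(v,-v)$ is in the region. The zero flow is always feasible.

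**Lemma 3.1.** *A network with $m$ arcs, no terminals and no isolated nodes can be converted to a maximal flow problem with the same special nodes and $O(m)$ undirected edges, having the following properties for a certain number $V$. No flow has value greater than $V$. Flows of value $V$ correspond to feasible flows of the original network. Each flow of value at least $V-\kappa$ gives a $\kappa$-feasible flow of the original network.*

**Proof:** Measure the flow on each arc between ordinary nodes from the midpoint of its bounds, and compensate in the supplies at its ends. Join $s$ to each node of positive supply, and each node of negative supply to $t$, by an edge of capacity $|\sigma_j|$. Let $V$ be the total positive supply, and now set all supplies to zero. In a flow of value at least $V-\kappa$, each new edge is within $\kappa$ of saturation. □

Let $X$ be a set of ordinary nodes and ports, and let $X_j$ consist of its ports at special node $j$, whose type is $K_j$. Define

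$$c(X)=\sum_{e\text{ leaves }X}c^+(e)-\sum_{e\text{ enters }X}c^-(e)+\sum_j\max_{x\in K_j}x(X_j).$$

Summing the net outflows over $X$ shows that a feasible flow can exist only if

$$\sigma(X)\le c(X)\quad\text{for all }X. \tag{3.4}$$

In a maximal flow problem, a set $X$ containing $s$ but not $t$ is a *cut*, and $c(X)$ is its *capacity*.

**Remark:** Each node of the model in [20] has a polymatroidal type. Conversely, (2.1) can be imposed in that model with the help of supplies: add a large constant $M$ to each port flow and use the rank function $f(X)+M|X|$.

## 4. Polymatroidal Nodes

The results of this section are known in substance. The first is the feasibility theorem for submodular flows [8,10], in our notation.

**Theorem 4.1.** *If all types are polymatroidal, then (3.4) is sufficient for feasibility. If the bounds, supplies and functions $f$ are also integral, then an integral feasible flow, when one is permitted by (3.4), exists and can be found in polynomial time.*

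In particular the maximum value of a flow equals the minimum capacity of a cut. The next proof follows the idea of Axiotis et al. [1].

**Theorem 4.2.** *Fix $d$. Suppose a maximal flow problem has $m$ arcs, all types are polymatroidal with at most $d$ ports, and all bounds and tabulated values of $f$ are integers of absolute value at most $U$. Then its value can be found by $O(\log mU)$ classical maximal flow computations, each with $O(m)$ arcs and integer capacities of size $(mU)^{O(1)}$. By [2], this takes time $m^{1+o(1)}\log^{O(1)}(2U)$.*

**Proof:** Let $x$ be the current inflow vector at a special node. Put $r(X)=f(X)-x(X)$ and

$$\delta_{ij}=\min\{r(X)\mid i\in X,\ j\notin X\},\qquad Z=\Big\{\sum\lambda_{ij}(e_i-e_j)\ \Big|\ 0\le\lambda_{ij}\le\delta_{ij}\Big\}.$$

Each vector $\delta_{ij}(e_i-e_j)$ lies in $K-x$, so $d^{-2}Z\subseteq K-x$ by convexity.

Now let $X$ be a proper nonempty subset of $E$, and let $X_{ij}$ attain $\delta_{ij}$. Then $X=\bigcup_{i\in X}\bigcap_{j\notin X}X_{ij}$. Since $r$ is nonnegative and submodular, it is subadditive under both union and intersection. Thus $r(X)\le\sum_{i\in X,j\notin X}\delta_{ij}$, and the classical cut condition gives $K-x\subseteq Z$.

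Replace each special node by a complete digraph on its ports with capacities $\delta_{ij}$, and give the other arcs their residual bounds. The maximum flow value of this classical network is at least the amount by which the current flow falls short of optimal. Moreover, $d^{-2}$ times its maximal flow may feasibly be added to the current flow.

Start from zero. Each round multiplies the shortfall by at most $1-d^{-2}$ and the common denominator by $d^2$. After $O(\log mU)$ rounds the shortfall is less than one. The optimum is an integer, so we round the value up. □

## 5. The Skew Direction Lemma

We now consider a type which is not polymatroidal. From here on, constants and $O$-bounds may depend on the types.

**Lemma 5.1.** (Skew Direction Lemma) *Let $K$ be a node type which is not polymatroidal. There are a point $z\in K$, a vector $a$, a conservative vector $u$ with at least three nonzero coordinates, and a constant $C$ such that*

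(i) $a\cdot(z-x)\ge0$ *for all* $x\in K$;

(ii) *for each* $x\in K$ *there is a number* $\tau$ *with*

$$\|x-z-\tau u\|\le C\Big(a\cdot(z-x)+\sum_{i:\,u_i=0}|x_i-z_i|\Big);$$

(iii) *for* $|\tau|\le1/C$, *some point of* $K$ *is within* $C\tau^2$ *of* $z+\tau u$.

*If $K$ is a rational polytope, then $z$ and $u$ may be chosen rational, with $z+\tau u\in K$ for $|\tau|\le1/C$.*

**Proof:**

*Case 1. $K$ is a polytope.* By Theorem 2.1 it has an edge whose direction is not a root. Let $u$ be the difference of the ends of this edge and $z$ its midpoint. Choose $a$ to be maximized over $K$ exactly on the edge. Then (i), (iii) and the last assertion are clear.

Write $x\in K$ as a convex combination of vertices. The total weight on vertices off the edge is at most a constant times $a\cdot(z-x)$. This gives (ii).

*Case 2. $K$ is not a polytope.* We work in the linear span $W$ of $K$, in which $K$ has interior points. Call a boundary point *round* if it lies on a Euclidean ball of $W$ contained in $K$. A boundary point nearest to a given interior point is round. Hence round points are dense in the boundary. At a round point $z$ the outer unit normal $a_z\in W$ is unique, since a hyperplane supporting $K$ there also supports the ball.

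We claim that $K$ is the intersection of its supporting halfspaces at round points. Let $K$ contain a ball of radius $r>0$ about $o$. Any $y\in W\setminus K$ has the form $q+\mu(q-o)$, with $q$ on the boundary and $\mu>0$. For round $z$ we have $a_z\cdot(z-o)\ge r$, so

$$a_z\cdot(y-z)\ge\mu r-(1+\mu)\|q-z\|.$$

The right side is positive for $z$ close to $q$, which proves the claim.

Since $K$ is not a polytope, infinitely many normals $a_z$ occur. Only finitely many subspaces are spanned by roots. We may therefore choose a round point $z$ such that, with $a=a_z$, the subspace $H=\{w\in W\mid a\cdot w=0\}$ is not spanned by roots. Take $u\in H$ from Lemma 2.2.

Property (i) holds because $a$ is an outer normal. Property (iii) holds because the line $z+\mathbb Ru$ is tangent at $z$ to a ball inside $K$. Finally, the linear map

$$w\mapsto\big(a\cdot w,\ (w_i)_{u_i=0}\big)$$

on $W$ has kernel $\mathbb Ru$. The distance of $w$ from this kernel is at most a constant times the norm of its image. Taking $w=x-z$ gives (ii). □

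## 6. The Coupling Lemma

A maximal flow problem has no costs with which to hold a node against the hyperplane of Lemma 5.1. We make four copies of the node hold one another there.

**Lemma 6.1.** (Coupling Lemma) *Let $K$ be a node type which is not polymatroidal, and let $\Lambda$ be the line of vectors $(\tau,-\tau,\tau,-\tau)$. There is a rational constant $0<\rho_0<1$ with the following properties.*

(a) *If $K$ is a rational polytope, some $K$-network with rational data and four terminals has a region which lies in $\Lambda$ and contains all points of $\Lambda$ with $|\tau|\le\rho_0$.*

(b) *For arbitrary $K$ and each $\rho=2^{-h}\le\rho_0$, there is a $K$-network with four terminals, $O(d)$ arcs and data which are multiples of $\rho^2$, whose region contains all points of $\Lambda$ with $|\tau|\le\rho$. Every terminal vector admitting a $\rho^2$-feasible flow is within $O(\rho^2)$ of $\Lambda$.*

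**Proof:** Take $z,a,u$ from Lemma 5.1. Renumber the ports cyclically and rescale $u$, adjusting $C$, so that $u_1=1$. Choose $k$ so that $u$ has a nonzero coordinate in each of

$$J=\{2,\dots,k\},\qquad J'=\{k+1,\dots,d\}.$$

Take four special nodes, called copies 1 to 4, and connect their ports by free arcs as follows.

- Port 1 of copy $j$ is joined to terminal $j$, which has supply $z_1$.
- If $u_i=0$, port $i$ of each copy is joined to its own ordinary node of supply $z_i$.
- If $i\in J$ and $u_i\ne0$, the ports $i$ of copies 1 and 2 are joined to a common ordinary node of supply $2z_i$. The same is done for copies 3 and 4.
- If $i\in J'$ and $u_i\ne0$, the same is done for copies 2 and 3, and for copies 4 and 1.

The total supply is $4z(E)=0$.

(a) Consider a feasible flow with terminal vector $y$, and let $z+w^j$ be the inflow vector of copy $j$. Then $w^j_1=y_j$. Also $w^j_i=0$ when $u_i=0$, and $w^j_i+w^{j'}_i=0$ when the ports $i$ of copies $j,j'$ are joined.

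Hence every coordinate of $w=w^1+w^2+w^3+w^4$ other than the first is zero. Since $w$ is conservative, the first is zero as well. Thus

$$\sum_j a\cdot w^j=0.$$

Each term is nonpositive by (i), so each is zero. By (ii), $w^j$ is a multiple of $u$, and therefore $w^j=y_ju$. The joined ports now give $y_1=-y_2=y_3=-y_4$.

Conversely, for small $\tau$ the four inflow vectors $z+\tau u,\ z-\tau u,\ z+\tau u,\ z-\tau u$ define a feasible flow.

(b) In the supplies, replace $z$ by a conservative vector whose coordinates are multiples of $\rho^2$ and are within $d\rho^2$ of those of $z$. Add a new ordinary node, the *hub*. Join it to every other ordinary node by an edge of capacity $C_1\rho^2$, where $C_1\ge2(C+d)$ is an integer.

If $|\tau|\le\rho$, use (iii) to choose inflow vectors in $K$ within $C\rho^2$ of $z\pm\tau u$, with alternating signs. The resulting imbalance at each ordinary node is at most $C_1\rho^2$. The imbalances sum to zero, so they can be removed through the hub.

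Conversely, in a $\rho^2$-feasible flow each node equation used in (a) holds to within $O(\rho^2)$. Hence $w=O(\rho^2)$. The four nonpositive numbers $a\cdot w^j$ then have sum $O(\rho^2)$, so each is $O(\rho^2)$. By (ii), $w^j=y_ju+O(\rho^2)$. The joined ports give $y_j+y_{j+1}=O(\rho^2)$. □

We call these networks *couplers*, *exact* in case (a) and *approximate* in case (b). A coupler acts as two *channels*, one from terminal 1 to terminal 2 and one from terminal 3 to terminal 4, which must carry the same flow.

## 7. Universality Theorem

Consider a system

$$A\xi\le b,\qquad \xi\in[-1,1]^n, \tag{7.1}$$

whose entries are integers of absolute value at most $U$, where $U\ge1$. Its *length* $L$ is the number of rows and columns of $A$, plus the total number of binary digits in the nonzero entries of $A$. Put $M=nU$.

A *simple system* has a lower and an upper bound on each variable. Its other constraints are homogeneous equations in which every term is a variable or its negative. A variable may appear in several terms of an equation.

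**Lemma 7.1.** *The solution set of (7.1) is the projection of that of a simple system with $O(L)$ variables and terms, and integer bounds of absolute value at most $M$. If these bounds hold and each equation holds to within $\eta$, then $\xi\in[-1,1]^n$ and each row of (7.1) holds to within $2M\eta$.*

**Proof:** Put $\xi_{j0}=\xi_j$, with bounds $\pm1$. For as many binary places as column $j$ requires, introduce variables with bounds $\pm M$ and equations

$$\xi_{j,k+1}-\xi_{jk}-\xi_{jk}=0.$$

For row $i$ introduce a variable $\zeta_i\in[-M,b_i]$. Equate it to the signed sum of the variables $\xi_{jk}$ given by the binary digits of that row.

Errors of at most $\eta$ give $|\xi_{jk}-2^k\xi_j|\le2^k\eta$. Hence $|\zeta_i-(A\xi)_i|\le(M+1)\eta$. □

From a simple system and a scale $\lambda>0$ we build a network as follows.

(7.2) There is one coupler for each term of each equation.

(7.3) Each variable has a directed cycle. It consists of the first channels of the couplers for its terms, together with one *control arc* between two new ordinary nodes. The bounds of this arc are $\lambda$ times those of the variable.

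(7.4) Each equation has two ordinary nodes. They are joined by the second channels of the couplers for its terms, directed one way for positive terms and the other way for negative terms.

With exact couplers, the flow is constant around each cycle, and conservation at the nodes (7.4) expresses the equations. Suppose that the control bounds are at most $\rho_0$ in absolute value. Then the feasible flows on the control arcs are precisely $\lambda$ times the solutions of the system.

**Theorem 7.2.** (Universality Theorem) *Let the node type $K$ be a rational polytope which is not polymatroidal. For every rational conservative polytope $Q$ there is a rational $\lambda>0$ such that $\lambda Q$ is the region of a $K$-network. If $Q$ is given by (7.1), then $O(L)$ arcs suffice.*

**Proof:** After scaling, $Q$ is given by a system (7.1). Apply Lemma 7.1 and the construction above, with exact couplers and $\lambda=\rho_0/M$. Insert the first channel of one further coupler into the cycle of each $\xi_i$. Let its second channel lead from a new terminal $i$ to a common ordinary node.

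The amount entering at terminal $i$ must be $\lambda\xi_i$. The common node requires only that $\sum\xi_i=0$, which holds on $Q$. □

## 8. Complexity of the Maximal Flow Problem

**Theorem 8.1.** (Dichotomy Theorem) *Every node type $K$ either is polymatroidal or has the following property. For each system (7.1) and each $0<\varepsilon<1$ there are a maximal flow problem on a $K$-network with $O(L)$ undirected edges, and numbers $V$ and $\kappa>0$, such that*

(i) *the capacities, $V$ and $\kappa$ have $O(\log(LU/\varepsilon))$ binary digits;*

(ii) *if (7.1) has a solution, the maximum flow value is $V$;*

(iii) *any flow of value at least $V-\kappa$ gives, on rescaling the flows on $n$ specified edges, a vector $\xi\in[-1,1]^n$ satisfying each row of (7.1) to within $\varepsilon$.*

*If $K$ is a rational polytope which is not polymatroidal, there is also a problem with $O(L)$ edges whose value is $V$ if and only if (7.1) has a solution. Its capacities are $O(1)$ and have a common denominator $O(nU)$.*

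**Proof:** Let $\rho=2^{-h}\le\rho_0$. Let $\lambda$ be the power of two with $\rho/(2M)<\lambda\le\rho/M$. Apply Lemma 7.1, the construction (7.2)–(7.4) with approximate couplers, and Lemma 3.1. Put $\kappa=\rho^2$.

A solution of (7.1) asks each channel to carry at most $\rho$ in absolute value. Lemma 6.1(b) therefore gives a feasible flow, which proves (ii).

A flow of value at least $V-\kappa$ gives a $\rho^2$-feasible flow in the constructed network. Define each variable to be the flow on its control arc divided by $\lambda$. All bounds then hold exactly.

Each coupler and each ordinary node changes the flow around a cycle by $O(\rho^2)$. Hence the flow at either end of any channel is within $O(L\rho^2)$ of the flow on the corresponding control arc. An equation has $O(L)$ terms, so it holds to within

$$\eta=O(L^2\rho^2/\lambda)=O(L^2M\rho).$$

By Lemma 7.1 the rows of (7.1) hold to within $O(L^2M^2\rho)$. Taking $\rho$ of order $\varepsilon/(LM)^2$, with a small enough constant, gives (iii) and (i).

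For the last assertion use exact couplers and $\lambda=\rho_0/M$. □

The network can be written down in nearly linear time, given $O(\log(LU/\varepsilon))$ digits of the fixed point $z$ of Lemma 5.1. For a rational polytope, $z$ is a rational constant.

Suppose, then, that for some type which is not polymatroidal, maximal flows with $\beta$-digit capacities could be computed to $\beta$ digits in time $m^\gamma\beta^{O(1)}$, where $\gamma\ge1$. Given those digits of $z$, every feasible system (7.1) could be solved to accuracy $\varepsilon$ in time $L^\gamma\log^{O(1)}(LU/\varepsilon)$. Linear objectives can be handled by bisection. For a rational polytope the flow problem is itself a linear program with $O(m)$ nonzero coefficients, so reductions of linear size exist in both directions.

The same division appears in parallel computation.

**Corollary 8.2.** *Let the node type $K$ be a rational polytope, and let data be written in unary over a common denominator. Deciding whether a $K$-network has a flow of value at least $v$ is in RNC if $K$ is polymatroidal, and is P-complete otherwise.*

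**Proof:** In the first case clear denominators and use Theorem 4.2. There are logarithmically many classical problems with polynomially bounded capacities, and each is solvable in RNC [17].

In the second case the problem is in P by linear programming. We reduce from the circuit value problem [18]. Give each gate a variable in $[0,1]$, fix the inputs, and fix the output at 1. Impose $\xi_k=1-\xi_i$ for a negation. For a conjunction impose

$$\xi_k\le\xi_i,\qquad \xi_k\le\xi_j,\qquad \xi_k\ge\xi_i+\xi_j-1.$$

This system is solvable exactly when the circuit accepts. The exact construction of Theorem 8.1 has polynomially bounded data and can be carried out in logarithmic space. □

## 9. Converses of the Max-Flow Min-Cut and Integrality Theorems

**Theorem 9.1.** *Let the node type $K$ be a rational polytope which is not polymatroidal.*

(a) *In some $K$-network the maximum flow value is less than the capacity of every cut.*

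(b) *There is an integer $q$ with the following property. For every $n$, some $K$-network with $O(n)$ undirected edges, whose capacities are bounded multiples of $1/q$, has a maximum flow value strictly between $V-2^{-n}$ and $V$, where $V$ is a multiple of $1/q$.*

**Proof:** (a) By Theorem 7.2 there is a network whose region is

$$R=\{(\tau,\tau,-2\tau)\mid|\tau|\le\lambda\}.$$

The vector $y=(\lambda,-\lambda,0)$ is not in $R$. However, for every set $Y$ of terminals there is a $y'\in R$ with $y'(Y)\ge y(Y)$.

Add $y$ to the supplies. The network becomes infeasible. Yet each inequality (3.4) holds, because it holds with the appropriate $y'$ in place of $y$.

Now apply Lemma 3.1. The maximum value is less than $V$. A cut $X\cup\{s\}$ has capacity $V-\sigma(X)+c(X)$, where $\sigma$ and $c$ refer to the network before $s$ and $t$ are attached. This is at least $V$.

(b) Consider the simple system

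$$\xi_{k-1}-\xi_k-\xi_k=0\quad(1\le k\le n),\qquad \zeta+\xi_0-\xi_n=0,$$

with bounds fixing $\xi_0=1$ and $\zeta=-1$, and bounds $\pm1$ on the other variables. Build its network with exact couplers and $\lambda=\rho_0$, and apply Lemma 3.1. The capacities come from a finite set of rationals which does not depend on $n$.

The equations and $\xi_0=1$ force $\zeta=-1+2^{-n}$. So the system is infeasible, and the maximum value is less than $V$.

In Lemma 3.1 the control arc of $\zeta$ receives capacity zero. Its tail is joined to $s$ and its head to $t$ by edges of capacity $\rho_0$. The flow corresponding to $\zeta=-1+2^{-n}$ has value $V$ and is feasible, except that it puts $\rho_02^{-n}$ on this control arc. Remove that amount from the arc and from the two edges just mentioned. The result is a feasible flow of value $V-\rho_02^{-n}$. □

## 10. Undirected Polymatroidal Networks

Chekuri, Kannan, Raja and Viswanath [3] introduced an undirected form of the polymatroidal model. Each node has one rank function on all its incident edges, and this function bounds the sums of the absolute values of their flows. For one commodity, maximum flow and minimum cut agree to within a factor of two [3,21]. The exact problem turns out to be quite unlike the directed one.

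**Theorem 10.1.** *The reductions of Theorem 8.1, the P-completeness in Corollary 8.2, and Theorem 9.1(b) all hold for single-commodity flow in undirected polymatroidal networks. This is so even if the only constraints besides edge capacities are joint unit capacities on pairs of edges at nodes of degree three.*

**Proof:** On three edges let $\alpha(X)$ count those of the sets $\{1,2\}$ and $\{3\}$ which meet $X$. This is a matroid rank function. A node carrying it has type

$$K_0=\{x\in\mathbb R^3\mid x_1+x_2+x_3=0,\ |x_1|+|x_2|\le1\}.$$

The edge of $K_0$ from $(0,-1,1)$ to $(1,0,-1)$ has direction $(1,1,-2)$. So $K_0$ is not polymatroidal in the sense of (2.1).

The $K_0$-networks produced by Lemma 3.1 have only undirected edges, each with an ordinary end. Their capacities are imposed by modular rank functions at the ordinary nodes.

Flows in [3] are sums of paths. This does not affect the maximum value, since cancelling opposite flows and deleting cycles only decrease the loads on the edges. □

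After scaling by a constant, all ranks in these networks are integers and the edge capacities are bounded. The maximum value can nevertheless have denominator $2^{\Omega(m)}$. Thus the undirected model admits no exact min-max formula in which the ranks are combined with coefficients of bounded denominator.

## 11. Integral Flows

For integral flows we can dispense with convexity. In this section a type is any finite conservative set $S\subseteq\mathbb Z^d$ containing $0$, and all data and flows are integral. Call $S$ *polymatroidal* if $\operatorname{conv}S$ is polymatroidal and $S$ contains all its integer points. A *slice* of $S$ is obtained by fixing some coordinates, possibly none, at integer values.

**Lemma 11.1.** *If $S$ is not polymatroidal, it has a slice $S'$ containing two points $p,p'$ which are consecutive points of $S'$ on an edge of $\operatorname{conv}S'$, and whose difference is not of the form $e_i-e_j$.*

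**Proof:** Suppose not. Then for every slice $S'$, each edge of $\operatorname{conv}S'$ is parallel to a root and has all its integer points in $S'$. In particular $\operatorname{conv}S$ is polymatroidal.

Let $h$ be an integer point of $\operatorname{conv}S$. Each vertex of $\operatorname{conv}S\cap\{x_1=h_1\}$ is either a vertex of $\operatorname{conv}S$ or a point at which an edge crosses this hyperplane. In either case it is an integer point of $S$. So $h$ lies in the convex hull of the slice $x_1=h_1$. Repeating the argument for the other coordinates gives $h\in S$. Thus $S$ is polymatroidal, a contradiction. □

**Theorem 11.2.** (Integral Dichotomy Theorem) *Deciding whether an $S$-network has an integral flow of value at least $v$ takes polynomial time if $S$ is polymatroidal, and is NP-complete otherwise.*

**Proof:** The first case is Theorem 4.1. In the second, membership in NP is clear. Take $S',p,p'$ from Lemma 11.1 and put $u=p'-p$. Use arc bounds to confine the inflow at each port $i$ between $p_i$ and $p'_i$. This confines the node to $S'$.

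We first construct a network with exactly two terminal vectors. One is zero, and in the other $k\ge2$ units enter and leave.

If $u$ is a root, then $u=k(e_i-e_j)$ with $k\ge2$, and the only states left to the node are $p$ and $p'$. Join each port $l$ to a terminal of supply $p_l$.

If $u$ is not a root, number the ports so that $u_1\ne0$ and connect four copies as in Lemma 6.1, with $z=(p+p')/2$. Give the terminals the supplies $p_1,p'_1,p_1,p'_1$. All supplies are now integers. Apply the argument of Lemma 6.1(a), with $a$ exposing the chosen edge of $\operatorname{conv}S'$. It puts all four copies on that edge, hence at $p$ or $p'$, and neighboring copies must differ. The terminal vectors are therefore $0$ and $(u_1,-u_1,u_1,-u_1)$, so $k=2|u_1|$.

In either case attach $k$ entering and $k$ leaving arcs with bounds $[0,1]$, one for each unit at each terminal. These arcs must be all empty or all full. Take two such networks and identify a leaving arc of one with an entering arc of the other. The result has $2k-1\ge3$ arcs of each kind. Identify surplus leaving arcs with surplus entering arcs until three of each remain. Call this a *switch*.

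We reduce from exact cover by triples [13], on $3r$ elements. Use one switch for each triple. A node of supply $3r$ feeds all entering arcs. Each element has a node of supply $-1$, and the leaving arcs of a switch go to the elements of its triple. A feasible integral flow exists exactly when there is an exact cover. Finally apply Lemma 3.1, measuring flows from their lower bounds instead of their midpoints so that the data stay integral. □

## 12. Plane Networks

A *plane network* is drawn in a disc without crossings, with its terminals in cyclic order on the boundary. The ports of each special node must appear in their cyclic order, either clockwise or counterclockwise. The mirror image of a plane network is then a plane network.

Following [19], a conservative polytope is *alcoved* if it is defined, within the hyperplane $x(E)=0$, by bounds on the sums $x(X)$ over cyclic intervals $X$. For $p\in\mathbb R^k$ write

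$$\Delta p=(p_1-p_k,\ p_2-p_1,\ \dots,\ p_k-p_{k-1}).$$

If $x=\Delta p$, the sums over cyclic intervals are the differences $p_i-p_j$.

Neither of our two classes contains the other. Two adjacent parallel arcs with a joint capacity give the set of vectors $(x_1,x_2,-x_2,-x_1)$ with $x_1,x_2\ge0$ and $x_1+x_2\le1$. It is alcoved but not polymatroidal. Two independent arcs which cross give a type that is polymatroidal but not alcoved.

**Theorem 12.1.** (Plane Dichotomy Theorem) *Fix a finite family of node types which are rational polytopes.*

(a) *If all are polymatroidal, or all are alcoved, then every nonempty region of a plane network is of the same kind. If the types have integral vertices and the data are integral, a feasible plane network has an integral feasible flow.*

(b) *Otherwise every rational conservative polytope is, up to a positive scale factor, the region of a plane network.*

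**Proof of (a):** For polymatroidal types, $c(X)-\sigma(X)$ is submodular. So is the function of $Y$ obtained by minimizing it over the sets $X$ whose terminals are exactly $Y$. By Theorem 4.1 this function describes the region as in (2.1). The same theorem gives integrality.

For alcoved types, fix one solution of the conservation equations. Any other solution, with any terminal vector, differs from it by the differences across the arcs of a potential on the faces, as in [14]. Each arc bound and each constraint at a special node bounds a difference of two potentials. Eliminating the inner potentials leaves bounds on differences of boundary potentials, so the region is alcoved. With integral data the fixed solution may be taken integral, and a solvable system of integral difference bounds has an integral solution. □

For (b), first observe that the exact coupler is a plane network. Place its four copies around a circle with port 1 facing outward, and orient them alternately clockwise and counterclockwise. The ports in $J$ and in $J'$ then face their partners in matching order.

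The coupler lets potentials cross, because $\Delta(p_1,p_2,p_3,p_4)\in\Lambda$ exactly when $p_1=p_3$ and $p_2=p_4$. By a *condition* on real variables we mean a requirement

$$\Delta(p_{i_1},\dots,p_{i_l})\in R\qquad\text{or}\qquad-\Delta(p_{i_1},\dots,p_{i_l})\in R,$$

where $R$ is the region of a plane network. Variables may be repeated. Bounds on a difference $p_i-p_j$ form a condition, given by a single arc.

**Lemma 12.2.** *Suppose the family contains a type which is not polymatroidal. Take a finite system of conditions on $p_0,\dots,p_N$ which includes $|p_i-p_0|\le\rho_0/2$ for every $i\ge1$. Then the set of vectors $\Delta(p_1,\dots,p_k)$ arising from its solutions is the region of a plane network.*

**Proof:** Draw a graph on the sphere with a vertex for each variable and each condition. Join each condition to its variables, in clockwise order for the positive sign and counterclockwise order for the negative sign. Add a vertex $\omega$ joined to $p_1,\dots,p_k$ in counterclockwise order. Make each crossing a vertex of degree four. This gives a connected plane graph $\Gamma$. A *corner* is an angle between consecutive edges at a vertex.

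Put an ordinary node in each face. At each condition put its network, reflected if necessary, with one terminal in each corner. At each crossing put an exact coupler in the same way. Remove a small disc about $\omega$, and put one terminal of the whole network on its boundary in each corner. Join all these terminals to the nodes of their faces by free arcs, and erase $\Gamma$. The result is a plane network.

Given a feasible flow, label each corner with the flow from its face toward its vertex. At variable vertices the label is zero. The labels sum to zero around every vertex and every face of $\Gamma$.

The corners, directed clockwise about their vertices, are the arcs of the medial graph of $\Gamma$. The sums just mentioned are the sums around its faces. Hence one can assign numbers to the edges of $\Gamma$ whose clockwise differences are the corner labels.

These numbers agree on all edges at a variable vertex, and on opposite edges at a crossing. They therefore give values to the variables. These values satisfy every condition, and the flow entering at the outer terminals is $\Delta(p_1,\dots,p_k)$.

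Conversely, a solution defines the corner flows by differences. All are at most $\rho_0$ in absolute value, so they extend to a feasible flow. □

**Proof of Theorem 12.1(b):** The family contains a type which is not polymatroidal, so Lemma 12.2 applies. It also contains a type $K$ which is not alcoved.

Call a homogeneous linear relation among the differences $p_i-p_0$ *available* if it can be imposed, in the following sense, by conditions with auxiliary variables. Every solution of the conditions satisfies the relation. Conversely, every sufficiently small solution of the relation extends to a proportionally small solution of the conditions. Available relations are closed under conjunction, projection and identification of variables.

Let $F$ be a nonempty face of $K$, and let $z$ be a rational point in its relative interior. The set $K-z$ is the region of a single special node with supplies $z_i$ at its terminals. The two conditions $\pm\Delta p\in K-z$ force $\Delta p$ to be parallel to $F$, and they permit every sufficiently small such vector. So membership in

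$$V_F=\{p\mid\Delta p\text{ is parallel to }F\}$$

is available. Since $V_F$ contains the constant vectors, $V_F^\perp$ is conservative.

Suppose every $V_F^\perp$ were spanned by roots. Then the affine hull of $K$ would be defined by fixing sums over cyclic intervals, and each facet would be cut out of it by one further such equation. So $K$ would be alcoved.

Hence Lemma 2.2 applies to some $V_F^\perp$ and gives a vector $u$. By the uniqueness in that lemma, the projection of $V_F$ on the support of $u$ is exactly the hyperplane $u\cdot p=0$. This equation is therefore available.

After a change of sign, $u$ has at least two positive coordinates. Set one variable with a positive coefficient equal to $p$, the other such variables equal to $q$, and those with negative coefficients equal to $r$. For some fixed $0<\theta<1$ we obtain the available relation

$$r=\theta p+(1-\theta)q.$$

Four uses of it impose the equations

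$$\theta p+(1-\theta)p_0=\theta q+(1-\theta)w,\qquad \theta p'+(1-\theta)p_0=\theta q'+(1-\theta)w.$$

Eliminating $w$ gives $p-q=p'-q'$. Taking $q'=p_0$, we see that addition is available among the quantities $p_i-p_0$. So, therefore, is every equation of a simple system.

Given a rational conservative polytope $Q\subseteq\mathbb R^k$, consider the polytope

$$\{\xi\in\mathbb R^k\mid\xi_k=0,\ \Delta\xi\in Q\}.$$

After scaling, Lemma 7.1 describes it by a simple system. Represent the variables of this system by differences $p_i-p_0$, and multiply its bounds by a sufficiently small positive rational. Impose the bounds and equations by conditions. Lemma 12.2 then gives a plane network whose region is a positive multiple of $Q$. □

## 13. Concluding Remarks

Several ingredients are due to others. That pairs of arcs with equal flows express linear programs goes back to Itai [16], and that they make integral flows NP-complete goes back to Sahni [22]. Lemma 7.1 is the standard binary expansion, of the kind used in [7,16]. De Loera and Onn [6] proved a universality theorem for another particular family, the three-way transportation polytopes. What Sections 5 and 6 add is that every node type outside the polymatroidal class produces equal flows.

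Maximality properties of polymatroids with respect to integrality were known. Danilov and Koshevoy [5] described classes of discrete convexity by unimodular systems. Frank, Király, Pap and Pritchard [11] showed that a polyhedron which meets every integral generalized polymatroid in an integral polyhedron is itself one. Theorem 11.2 is analogous to Feder's hardness theorem for Boolean constraints which are not delta-matroids [9]. The two classes in Theorem 12.1 are those whose intersection Lam and Postnikov [19] call polypositroids.

Theorem 8.1 is a reduction, and gives no unconditional lower bound on running time. It concerns accuracy of inverse polynomial order or better, and does not exclude fast algorithms with a fixed relative error. We have also assumed throughout that nodes conserve flow. Without that assumption, bidirected flows and flows with gains are further cases to be considered.

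## References

[1] K. Axiotis, A. Karczmarz, A. Mukherjee, P. Sankowski and A. Vladu, "Decomposable Submodular Function Minimization via Maximum Flow," Proc. ICML, 2021.

[2] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva and A. Sidford, "A Deterministic Almost-Linear Time Algorithm for Minimum-Cost Flow," Proc. FOCS, 2023.

[3] C. Chekuri, S. Kannan, A. Raja and P. Viswanath, "Multicommodity Flows and Cuts in Polymatroidal Networks," Proc. ITCS, 2012; arXiv:1110.6832.

[4] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva, "Maximum Flow and Minimum-Cost Flow in Almost-Linear Time," Proc. FOCS, 2022.

[5] V. I. Danilov and G. A. Koshevoy, "Discrete Convexity and Unimodularity I," Advances in Math., 189 (2004) 301-324.

[6] J. A. De Loera and S. Onn, "All Linear and Integer Programs Are Slim 3-Way Transportation Programs," SIAM J. Optimization, 17 (2006) 806-821.

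[7] M. Ding, R. Kyng and P. Zhang, "Two-Commodity Flow Is Equivalent to Linear Programming under Nearly-Linear Time Reductions," Proc. ICALP, 2022.

[8] J. Edmonds and R. Giles, "A Min-Max Relation for Submodular Functions on Graphs," Annals Discrete Math., 1 (1977) 185-204.

[9] T. Feder, "Fanout Limitations on Constraint Systems," Theoretical Computer Science, 255 (2001) 281-293.

[10] A. Frank, "Finding Feasible Vectors of Edmonds-Giles Polyhedra," J. Combinatorial Theory B, 36 (1984) 221-239.

[11] A. Frank, T. Király, J. Pap and D. Pritchard, "Characterizing and Recognizing Generalized Polymatroids," Math. Programming, 146 (2014) 245-273.

[12] S. Fujishige, Submodular Functions and Optimization, 2nd ed., Elsevier, 2005.

[13] M. R. Garey and D. S. Johnson, Computers and Intractability, Freeman, 1979.

[14] R. Hassin, "Maximum Flow in (s,t) Planar Networks," Information Processing Letters, 13 (1981) 107.

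[15] R. Hassin, "Minimum Cost Flow with Set-Constraints," Networks, 12 (1982) 1-21.

[16] A. Itai, "Two-Commodity Flow," J. ACM, 25 (1978) 596-611.

[17] R. M. Karp, E. Upfal and A. Wigderson, "Constructing a Perfect Matching Is in Random NC," Combinatorica, 6 (1986) 35-48.

[18] R. E. Ladner, "The Circuit Value Problem Is Log Space Complete for P," SIGACT News, 7 (1975) 18-20.

[19] T. Lam and A. Postnikov, "Polypositroids," Forum of Mathematics, Sigma, 12 (2024).

[20] E. L. Lawler and C. U. Martel, "Computing Maximal 'Polymatroidal' Network Flows," Memorandum UCB/ERL M80/52, University of California, Berkeley, 1980.

[21] J. R. Lee, M. Mendel and M. Moharrami, "A Node-Capacitated Okamura-Seymour Theorem," Proc. STOC, 2013; arXiv:1209.2744.

[22] S. Sahni, "Computationally Related Problems," SIAM J. Computing, 3 (1974) 262-279.
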